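# Sharp bounds on the number of abscissas for computing the matrix exponential from a Fourier sine integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many abscissas are needed to compute $e^A$ from the Fourier sine integral to which Tatsuoka, Sogabe, Kemmochi, and Zhang applied the double exponential (DE) formula. Fix $s>0$ and a tolerance with $e^{-(2j+1)s}<\epsilon<e^{-(2j-1)s}$, where $j\ge1$ is an integer. For the class of matrices with numerical range in the half-strip $\operatorname{Re}z\le-s$, $|\operatorname{Im}z|\le R$, we prove that the minimal number of abscissas is $jR/\pi+O(1)$ as $R\to\infty$. The leading cost is therefore a step function of the tolerance. The lower bound allows arbitrary complex abscissas and weights, and the upper bound comes from an explicit formula built from continuous $q$-Hermite polynomials. For symmetric convex regions that open to the left, we determine the cost from vertical cross-sections, up to an additive constant and an arbitrarily small fixed change of tolerance. Finally, for $\epsilon<e^{-3s}$, the DE formula with the 1999 Ooura–Mori transformation needs at least a constant times $R\log R$ abscissas on the half-strip.

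## 1 Introduction

The matrix exponential $e^A=\sum_{k\ge0}A^k/k!$ is the basic ingredient of exponential integrators [2]. It can be computed by Padé approximation [3], by Krylov subspace methods [4], or by numerical quadrature [5]. In a quadrature method, each abscissa costs one linear system, and these systems can be solved in parallel.

For non-Hermitian matrices, Tatsuoka, Sogabe, Kemmochi, and Zhang [1] shift the spectrum into the left half plane and use

$$
e^A=\frac2\pi\int_0^\infty x\sin(x)\,(x^2I+A^2)^{-1}\,dx. \tag{1}
$$

They discretize (1) with the DE formula of Ooura and Mori [6], bound the truncation error, and leave a better change of variables as future work. Suzuki and Tanaka [7] observed experimentally that this method performs poorly when the eigenvalues have large imaginary parts, and they proved upper error bounds for a different contour.

Lower bounds are known for quadrature over whole spaces of analytic functions [8, 9], but they do not apply to the much smaller family of integrands in (1). Best rational approximation of $e^z$ has been studied on imaginary intervals [10] and on sectors [11], but without the symmetry that (1) imposes.

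The aim of this study is to find how much any quadrature formula for (1) can gain over the DE formula when the imaginary parts are large. Every such formula with $m$ abscissas returns $Q(A)$, where

$$
Q(z)=\sum_{k=1}^m\frac{w_k}{x_k^2+z^2}. \tag{2}
$$

Let $\mathcal W(A)$ denote the numerical range. We define $N(\epsilon,\Omega)$ as the least $m$ for which some $x_k,w_k\in\mathbb C$ give $\|e^A-Q(A)\|_2\le\epsilon$ for all square matrices with $\mathcal W(A)\subset\Omega$. Throughout, $s>0$ is fixed, and $-s$ plays the role of the shift parameter $\sigma$ in [1]. We write

$$
\Omega_R=\{z:\operatorname{Re}z\le-s,\ |\operatorname{Im}z|\le R\},\qquad \epsilon=e^{-(2\nu+1)s}\quad(\nu>0).
$$

The main result, Theorem 3.4, is that for fixed noninteger $\nu$,

$$
N(\epsilon,\Omega_R)=\lceil\nu\rceil\frac R\pi+O(1),
$$

with explicit constants. Thus the optimal number of abscissas per half period of the sine is an integer. For example, as $R\to\infty$, an average of $1.99$ abscissas per half period gives the same optimal error as an average of $1.01$.

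Theorem 3.5 extends the result to symmetric convex regions that open to the left. There the cost is governed by the total length of the cross-sections on the lines $\operatorname{Re}z=(\log\epsilon)/(2j+1)$, $j=0,1,\dots$.

For $\nu>1$, Proposition 4.1 shows that the DE formula used in the experiments of [1] exceeds the minimum by a factor of order at least $\log R$. Proposition 4.2 gives a lower bound for formulas that are not of the form (2), provided that their poles lie in the closed left half plane and their weights are of moderate size. We claim no lower bound for unrestricted rational approximation.

Section 2 introduces a formula with periodic abscissas and computes its error exactly. Section 3 derives the upper and lower bounds from it. Section 4 contains examples and comparisons, and Section 5 is the conclusion.

## 2 A periodic formula for the Fourier sine integral

Let $\tau>0$ and $q=e^{-4\tau}$. The continuous $q$-Hermite polynomials are defined by $H_{-1}=0$, $H_0=1$, and

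$$
H_{k+1}(\xi)=2\xi H_k(\xi)-(1-q^k)H_{k-1}(\xi).
$$

They have the expansion [12, Sect. 13.1]

$$
H_j(\cosh z)=\sum_{k=0}^j\binom jk_q e^{(j-2k)z},\qquad 
\binom jk_q=\prod_{n=1}^k\frac{1-q^{j+1-n}}{1-q^n}. \tag{3}
$$

For $j\ge0$, we set

$$
Q_{j,\tau}(z)=(1-q^j)\frac{H_{j-1}(\cosh z)}{H_j(\cosh z)},\qquad E_{j,\tau}(z)=e^z-Q_{j,\tau}(z).
$$

In particular, $Q_{0,\tau}=0$.

For $j\ge1$, let $J$ be the $j\times j$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{1-q},\dots,\sqrt{1-q^{j-1}}$. Its eigenvalues are simple and lie in $(-2,2)$. We write them as $2\cos\theta_k$ with $0<\theta_1<\dots<\theta_j<\pi$. Let $v_k$ be the last entry of the corresponding real unit eigenvector, and set

$$
c_k=\frac{(1-q^j)v_k^2}{2\sin\theta_k},\qquad x_{kl}=\theta_k+l\pi. \tag{4}
$$

The next proposition shows that $Q_{j,\tau}$ is a quadrature formula with $j$ abscissas per half period, and that its error has constant modulus on a vertical line.

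**Proposition 2.1.** *Let $j\ge0$ and $\tau>0$.*

*(i) We have $c_k\ge0$, $\sum_kc_k\le1$, and, locally uniformly off the imaginary axis,*

$$
Q_{j,\tau}(z)=\sum_{k=1}^j\sum_{l\in\mathbb Z}\frac{(-1)^lc_k}{x_{kl}+iz}
=\sum_{k=1}^j\sum_{l=0}^\infty(-1)^lc_k\frac{2x_{kl}}{x_{kl}^2+z^2}. \tag{5}
$$

*(ii) There is a smooth real function $\psi$ of period $\pi$ such that*

$$
E_{j,\tau}(-\tau+iy)=e^{-(2j+1)\tau}\,e^{i((2j+1)y+\psi(y))}\qquad(y\in\mathbb R). \tag{6}
$$

*(iii) If $\mathcal W(A)\subset\{\operatorname{Re}z\le-\tau\}$, then $\|e^A-Q_{j,\tau}(A)\|_2\le e^{-(2j+1)\tau}$.*

*Proof.* For $j=0$, only the standard bound $\|e^A\|_2\le e^{-\tau}$ is needed. Let $j\ge1$.

We first show (ii) and (iii). The recurrence gives $H_j(\xi)=\det(2\xi I-J)$, so the zeros of $H_j(\cosh z)$ are purely imaginary. By (3), $H_j(\cosh z)=e^{-jz}S(e^{2z})$, where $S$ is a polynomial with no zeros in the open unit disk. The identity $(1-q^j)\binom{j-1}{k-1}_q=(1-q^k)\binom jk_q$ gives

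$$
e^zH_j(\cosh z)-(1-q^j)H_{j-1}(\cosh z)=\sum_{k=0}^jq^k\binom jk_qe^{(j+1-2k)z}.
$$

Using (3) again, we obtain

$$
E_{j,\tau}(z)=e^{z-2j\tau}\,\frac{H_j(\cosh(z+2\tau))}{H_j(\cosh z)}
=q^je^z\,\frac{S(e^{2z}/q)}{S(e^{2z})}. \tag{7}
$$

For $z=-\tau+iy$ we have $z+2\tau=-\bar z$, so the two values of $H_j$ in (7) are complex conjugates. This proves (6) with $\psi(y)=-2\operatorname{Im}\log S(e^{2z})$, where $\log S$ is holomorphic in the unit disk.

By (7), the error is a rational function of $w=e^z$ with no poles in $|w|\le e^{-\tau}$. Its modulus on the boundary of this disk is $e^{-(2j+1)\tau}$. Since $\|e^A\|_2\le e^{-\tau}$, von Neumann's inequality [13] gives (iii).

Next, we show (i). Cramer's rule gives $H_{j-1}(\xi)/H_j(\xi)=\sum_kv_k^2/(2\xi-2\cos\theta_k)$. A diagonal matrix of signs conjugates $J$ to $-J$, so $\theta_{j+1-k}=\pi-\theta_k$ and $c_{j+1-k}=c_k$. Averaging the terms $k$ and $j+1-k$ in the first and last sums below, we find

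$$
Q_{j,\tau}(z)=\sum_k\frac{c_k\sin\theta_k}{\cosh z-\cos\theta_k}
=\sum_k\frac{c_k\sin\theta_k\cosh z}{\cosh^2z-\cos^2\theta_k}
=\sum_k\frac{c_k}{\sin(\theta_k+iz)}.
$$

The expansion $1/\sin u=\sum_{l\in\mathbb Z}(-1)^l/(u+l\pi)$ gives the first series in (5). Pairing $(k,l)$ with $(j+1-k,-l-1)$ gives the second. Finally, (7) shows that $E_{j,\tau}(0)>0$, and hence $\sum_kc_k\le Q_{j,\tau}(0)<1$. ∎

At $q=0$, formula (5) becomes the trapezoidal rule for (1) with mesh size $\pi/(j+1)$. One abscissa in each half period then costs nothing, because it is a zero of the sine. Ooura and Mori [6] use the same effect in the tail of the integral.

## 3 Computing $e^A$ with the fewest abscissas

In Subsection 3.1 we reduce (5) to a finite sum, and in Subsection 3.2 we turn (6) into a lower bound. The remaining two subsections combine these tools.

### 3.1 Truncation error

For half-strips, we apply the acceleration of alternating series due to Cohen, Rodriguez Villegas, and Zagier [14]. Euler summation is used in a similar way in Laplace inversion [15].

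Let $T_p$ be the Chebyshev polynomial of the first kind. For $R\ge0$ and $0<\delta<1$, set

$$
K=\left\lceil\frac{R+2}{\pi}\right\rceil,\qquad 
p=p(\delta)=\left\lceil\frac{\log(2/\delta)}{\log(3+\sqrt8)}\right\rceil,\qquad
\sum_{l\ge0}\gamma_lu^l=\frac{1-u^KT_p(1+2u)/T_p(3)}{1-u}. \tag{8}
$$

Then $\gamma_l=1$ for $l<K$ and $\gamma_l=0$ for $l\ge K+p$. Moreover, $0\le\gamma_l\le1$, because $T_p(1+2u)$ has positive coefficients.

Let $\widetilde Q_{j,s}$ be the last sum in (5), for $\tau=s$, with the term $(k,l)$ multiplied by $\gamma_l$. It has at most $j(R/\pi+p+2)$ abscissas.

**Proposition 3.1.** *If $\mathcal W(A)\subset\Omega_R$, then $\|Q_{j,s}(A)-\widetilde Q_{j,s}(A)\|_2\le\delta$.*

*Proof.* The assumption gives $\|e^{\pm itA}\|_2\le e^{Rt}$ for $t\ge0$. Hence, for $x>R$,

$$
2x(x^2I+A^2)^{-1}=2\int_0^\infty e^{-xt}\cos(tA)\,dt.
$$

We apply this to the terms with $l\ge K$ and put $u=-e^{-\pi t}$. The partial sums of $\sum_l(1-\gamma_l)u^l$ have modulus at most $(p+1)|u|^K$, so dominated convergence gives

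$$
Q_{j,s}(A)-\widetilde Q_{j,s}(A)=2\sum_kc_k\int_0^\infty e^{-\theta_kt}\,\frac{u^KT_p(1+2u)}{(1-u)T_p(3)}\cos(tA)\,dt.
$$

Here $|T_p(1+2u)|\le1\le1-u$. The norm is therefore at most

$$
\frac{2}{(K\pi-R)T_p(3)}\le\frac1{T_p(3)}\le2(3+\sqrt8)^{-p}\le\delta.\qquad∎
$$

For other regions, we need to join formulas with different $j$. Given an even function $\chi$ with compact support, let $Q^\chi_{j,\tau}$ be (5) with the term $(k,l)$ multiplied by $\chi(x_{kl})$. Both series give the same function, and it has the form (2).

**Proposition 3.2.** *Suppose in addition that $\chi:\mathbb R\to[0,1]$ is continuous and piecewise linear, with $|\chi'|\le1/\ell$ and $\int|\chi'|\le4$. Then, for $z=-t+iy$ with $t\ge s$,*

$$
|Q^\chi_{j,\tau}(z)-\chi(y)Q_{j,\tau}(z)|\le\frac8{\sqrt{\ell s}}.
$$

*Proof.* Let $g(x)=(\chi(x)-\chi(y))/(x-y-it)$. The difference equals $\sum_kc_k\sum_{l\in\mathbb Z}(-1)^lg(x_{kl})$. Pairing consecutive terms bounds it by $\int|g'|$. We use the Cauchy–Schwarz inequality, $\int|\chi'|^2\le4/\ell$, and $|\chi(x)-\chi(y)|\le\sqrt{|x-y|/\ell}$ to get

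$$
\int|g'|\le\sqrt{\frac4\ell\cdot\frac\pi t}+\frac1{\sqrt\ell}\int_{\mathbb R}\frac{\sqrt{|x|}}{x^2+t^2}\,dx
=\frac{2\sqrt\pi+\sqrt2\,\pi}{\sqrt{\ell t}}\le\frac8{\sqrt{\ell s}}.\qquad∎
$$

### 3.2 A lower bound on the degree

On a disk, an error curve that is a circle of sufficiently large winding number certifies a best approximation, by Rouché's theorem; see Trefethen [16]. In our problem, evenness supplies such curves on two parallel segments. The segments do not form a closed contour, and a competing formula may be arbitrarily large between them. We avoid this difficulty by averaging the number of preimages of a value, in the spirit of Ahlfors [17].

Here $\deg f$ denotes the number of poles of $f$ on the Riemann sphere, counted with multiplicity.

**Proposition 3.3.** *Let $f$ be a rational function and $0<\eta<\lambda<1$. Consider finitely many rectangles $B=\{|\operatorname{Re}z|<\tau,\ \operatorname{Im}z\in Y\}$ with pairwise disjoint bounded open intervals $Y$. Suppose that each rectangle has its own $\tau$ and an integer $j\ge0$ such that $e^{-(2j+1)\tau}=\lambda$ and*

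$$
|f(z)-E_{j,\tau}(z)|\le\eta\ \text{ on its left side},\qquad 
|f(z)-E_{j,\tau}(-z)|\le\eta\ \text{ on its right side}.
$$

*Then*

$$
\deg f\ge\sum_B\left[(2j+1)\left(\frac{|Y|}\pi-2\right)-1-\frac{2\tau}{\pi^2}\log\frac{\lambda+\eta}{\lambda-\eta}\right].
$$

*Proof.* Rectangles with $|Y|\le2\pi$ contribute negative terms, so we may discard them.

We first construct a bounded version of $\log|f|$. Let $a_\pm=\log(\lambda\pm\eta)$ and $\varrho>0$. Choose a smooth function $\Psi$ whose derivative increases from $0$ to $1$ on $[a_--\varrho,a_-]$, equals $1$ on $[a_-,a_+]$, decreases to $0$ on $[a_+,a_++\varrho]$, and vanishes elsewhere. After adding a constant, we have $|\Psi|\le(a_+-a_-)/2+\varrho$.

The function $V=\Psi(\log|f|)$ is constant near each zero and each pole of $f$. It is therefore smooth in $\mathbb C$, and $\Delta V=\Psi''(\log|f|)\,|f'/f|^2$. Almost every value is taken by $f$ exactly $\deg f$ times. Writing $t^+=\max(t,0)$ and substituting $w=f(z)$, we obtain

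$$
\iint_{\mathbb C}(-\Delta V)^+\,dx\,dy=2\pi\deg f\int_{\mathbb R}(-\Psi''(t))^+\,dt=2\pi\deg f. \tag{9}
$$

Next, we estimate the contribution of one rectangle. Let $Y_0$ be $Y$ shortened by $\pi$ at each end. Set $\kappa=\pi^{-1}1_{[-\pi/2,\pi/2]}$ and $\varphi=1_{Y_0}*\kappa*\kappa$. Then $0\le\varphi\le1$, both $\varphi$ and $\varphi'$ vanish outside $Y$, and

$$
\int\varphi=|Y|-2\pi,\qquad\int|\varphi'|\le2,\qquad\int|\varphi''|\le\frac4\pi.
$$

Moreover, $\varphi$ is orthogonal to every continuous function of period $\pi$ and mean zero. Integration by parts gives

$$
-\iint_B\varphi(y)\Delta V=\int_Y\varphi(y)\bigl[V_x(-\tau,y)-V_x(\tau,y)\bigr]dy-\iint_B\varphi''(y)V. \tag{10}
$$

On the vertical sides, $\log|f|\in[a_-,a_+]$. The Cauchy–Riemann equations thus give $V_x=\partial_y\arg f$ there. On the left side, (6) and $|f/E_{j,\tau}-1|<1$ give

$$
\arg f=(2j+1)y+\psi(y)+\omega(y),
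$$

where $\omega$ is smooth and $|\omega|<\pi/2$. Since $\int\varphi\psi'=0$ and $|\int\varphi\omega'|=|\int\varphi'\omega|\le\pi$, we have

$$
\int_Y\varphi(y)V_x(-\tau,y)\,dy\ge(2j+1)(|Y|-2\pi)-\pi.
$$

On the right side, $\arg E_{j,\tau}(-z)=-(2j+1)y+\psi(-y)$. Hence the same lower bound holds for $-\int_Y\varphi(y)V_x(\tau,y)\,dy$. By (10),

$$
\iint_B(-\Delta V)^+\ge2(2j+1)(|Y|-2\pi)-2\pi-\frac{4\tau}\pi(a_+-a_-+2\varrho).
$$

We sum over the disjoint rectangles, use (9), and let $\varrho\to0$. ∎

### 3.3 Half-strips

The periodic formula is used twice. The formula with $j$ abscissas per half period gives the upper bound. The formula with $j-1$ shows that $j$ are necessary.

**Theorem 3.4.** *Let $j\ge1$ be an integer, $\lambda=e^{-(2j-1)s}$, and $e^{-(2j+1)s}<\epsilon<\lambda$. Set $\delta_+=\epsilon-e^{-(2j+1)s}$ and $\delta_-=(\lambda-\epsilon)/2$. Then, for every $R>0$,*

$$
\frac{jR}\pi-C_-\le N(\epsilon,\Omega_R)\le\frac{jR}\pi+C_+,
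$$

*where*

$$
C_+=j\,(p(\delta_+)+2),\qquad C_-=(j-1)(p(\delta_-)+4)+\frac32+\frac s{\pi^2}\log\frac{2\lambda}{\delta_-}.
$$

*The upper bound is achieved with positive abscissas and real weights. The lower bound $m\ge jR/\pi-C_-$ holds for every even rational function $Q$ of degree at most $2m$ with $|e^z-Q(z)|\le\epsilon$ on the segment $-s+i[-R,R]$.*

*Proof.* For the upper bound, take $\widetilde Q_{j,s}$ with $\delta=\delta_+$, and apply Propositions 2.1(iii) and 3.1.

For the lower bound, note first that $1\times1$ matrices show that every admissible formula (2) satisfies the condition on the segment. Let $Q$ be as in the last assertion. Take $\widetilde Q_{j-1,s}$ with $\delta=\delta_-$, and set $f=Q-\widetilde Q_{j-1,s}$. On the segment,

$$
|f-E_{j-1,s}|\le|Q-e^z|+|Q_{j-1,s}-\widetilde Q_{j-1,s}|\le\epsilon+\delta_-=\lambda-\delta_-.
$$

Since $f$ is even, the corresponding condition also holds on $s+i[-R,R]$. Proposition 3.3, with $Y=(-R,R)$ and $\eta=\lambda-\delta_-$, gives

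$$
2m+2(j-1)\left(\frac R\pi+p(\delta_-)+2\right)\ge\deg f\ge(2j-1)\left(\frac{2R}\pi-2\right)-1-\frac{2s}{\pi^2}\log\frac{2\lambda}{\delta_-}.
$$

Rearranging gives $m\ge jR/\pi-C_-$. ∎

It follows that if $m\pi/R$ tends to a noninteger $\mu>0$ as $R\to\infty$, then the smallest worst-case error with $m$ abscissas tends to $e^{-(2\lfloor\mu\rfloor+1)s}$. Algorithm 1 summarizes the construction.

> **Algorithm 1.** Computing $e^A$ with the truncated periodic formula
>
> **Input:** $s>0$, $R>0$, a matrix $A$ with $\mathcal W(A)\subset\Omega_R$, and a tolerance $\epsilon=e^{-(2\nu+1)s}$ with $\nu>0$.
>
> 1. Set $j=\lfloor\nu\rfloor+1$, $q=e^{-4s}$, and $\delta=\epsilon-e^{-(2j+1)s}$.
> 2. Diagonalize the $j\times j$ matrix $J$, and obtain $c_k$ and $x_{kl}$ from (4).
> 3. Obtain $K$, $p$, and $\gamma_l$ from (8).
>
> **Output:** $X=\sum_{k=1}^j\sum_{l=0}^{K+p-1}2(-1)^l\gamma_lc_kx_{kl}\,(x_{kl}^2I+A^2)^{-1}$. In exact arithmetic, $\|e^A-X\|_2\le\epsilon$.

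### 3.4 Convex regions

Let $b:[s,\infty)\to[0,\infty)$ be continuous, nondecreasing, and concave. We define

$$
\Omega[b]=\{-t+iy:\ t\ge s,\ |y|\le b(t)\},\qquad
\Lambda_b(\epsilon)=\frac1\pi\sum_{j\ge0}b\!\left(\frac{\log(1/\epsilon)}{2j+1}\right),
$$

where terms whose argument is smaller than $s$ are omitted. These regions include half-strips, sectors, and parabolic regions.

We use the following result of Crouzeix [18]. Let $\Omega\ne\mathbb C$ be a closed convex set containing $\mathcal W(A)$ and a sector of angle $2\vartheta$. If $g$ is holomorphic near $\Omega$ and tends to $0$ at infinity in $\Omega$, then

$$
\|g(A)\|_2\le\left(1-\frac\vartheta\pi+\sqrt{2-\frac{4\vartheta}\pi+\frac{\vartheta^2}{\pi^2}}\right)\sup_\Omega|g|. \tag{11}
$$

The constant tends to $1$ as $\vartheta\to\pi/2$.

**Theorem 3.5.** *Let $0<\epsilon_1<\epsilon<\epsilon_2<e^{-s}$. There is a constant $C$, depending only on $s,\epsilon_1,\epsilon,\epsilon_2$, such that for every $b$ as above,*

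$$
\Lambda_b(\epsilon_2)-C\le N(\epsilon,\Omega[b])\le\Lambda_b(\epsilon_1)+C.
$$

*Proof.* All $O(1)$ terms in this proof are independent of $b$.

We begin with a partition of unity that depends on $\lambda\in\{\epsilon_1,\epsilon_2\}$ and $\ell>0$. Set $\tau_j=\log(1/\lambda)/(2j+1)$, and let $n\ge1$ be the least index with $\tau_n<s$. Put $b_j=b(\tau_j)$ for $j<n$ and $b_n=0$. Then

$$
\sum_{j=1}^nj\,(b_{j-1}-b_j)=\sum_{j=0}^{n-1}b_j=\pi\Lambda_b(\lambda). \tag{12}
$$

For $0\le j<n$, let $\omega_j$ be the even function that equals $1$ on $[0,b_j]$, decreases linearly to $0$ on $[b_j,b_j+\ell]$, and vanishes beyond. Put $\omega_{-1}=1$, $\omega_n=0$, and $\chi_j=\omega_{j-1}-\omega_j$. The functions $\chi_0,\dots,\chi_n$ are nonnegative and sum to $1$.

For $j\ge1$, the function $\chi_j$ satisfies the assumptions of Proposition 3.2. On the positive axis, it vanishes outside $[b_j,b_{j-1}+\ell]$ and equals $1$ on $(b_j+\ell,b_{j-1})$.

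We first show the upper bound. Take $\lambda=\epsilon_1$ and $Q=\sum_{j=1}^nQ_{j,\tau_j}^{\chi_j}$. By (12), the number of abscissas is at most

$$
\sum_{j=1}^nj\left(\frac{b_{j-1}-b_j+\ell}\pi+1\right)=\Lambda_b(\epsilon_1)+O(1).
$$

Let $z=-t+iy\in\Omega[b]$ and suppose that $\chi_j(y)>0$. If $j<n$, then $b(t)\ge|y|>b(\tau_j)$, so $t>\tau_j$. If $j=n$, then $t\ge s>\tau_n$. In both cases, Proposition 2.1(iii) gives $|E_{j,\tau_j}(z)|\le\epsilon_1$. By Proposition 3.2,

$$
|e^z-Q(z)|\le\sum_{j=0}^n\chi_j(y)|E_{j,\tau_j}(z)|+\frac{8n}{\sqrt{\ell s}}\le\frac{\epsilon_1+\epsilon}2,
$$

provided that $\ell$ is large enough. This choice of $\ell$ does not depend on $b$.

To pass to matrices, choose $\vartheta<\pi/2$ so that the constant in (11) is at most $2\epsilon/(\epsilon_1+\epsilon)$. We apply the construction to $\hat b(t)=b(t)+(t-s)\tan\vartheta$. The convex set $\Omega[\hat b]$ contains $\Omega[b]$ and a sector of angle $2\vartheta$, so the matrix error is at most $\epsilon$. Since $\Lambda_{\hat b}(\epsilon_1)=\Lambda_b(\epsilon_1)+O(1)$, the upper bound follows.

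Next, we show the lower bound. Let $Q$ be an admissible formula with $m$ abscissas. Take $\lambda=\epsilon_2$, choose $\ell$ with $8n/\sqrt{\ell s}\le(\epsilon_2-\epsilon)/2$, and set

$$
f=Q-\sum_{j=1}^nQ_{j-1,\tau_{j-1}}^{\chi_j}.
$$

If $b_j+\ell<|y|<b_{j-1}$, then $z=-\tau_{j-1}+iy$ lies in $\Omega[b]$ and $\chi_j(y)=1$. Proposition 3.2 gives

$$
|f(z)-E_{j-1,\tau_{j-1}}(z)|\le\frac{\epsilon+\epsilon_2}2<\lambda.
$$

Since $f$ is even, Proposition 3.3 applies to the nonempty intervals among $\pm(b_j+\ell,b_{j-1})$. For an empty interval, $b_{j-1}-b_j\le\ell$. Therefore

$$
2m+\frac2\pi\sum_{j=1}^n(j-1)(b_{j-1}-b_j)+O(1)\ge\deg f\ge\frac2\pi\sum_{j=1}^n(2j-1)(b_{j-1}-b_j)-O(1).
$$

By (12), $m\ge\Lambda_b(\epsilon_2)-O(1)$. ∎

In particular, if the region is stretched in the imaginary direction, then

$$
\lim_{R\to\infty}\frac{N(\epsilon,\Omega[Rb])}{R}=\Lambda_b(\epsilon) \tag{13}
$$

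whenever $\Lambda_b$ is continuous at $\epsilon$. This is the case if $\nu$ is not an integer or if $b(s)=0$.

## 4 Examples and comparisons

The numbers in this section are evaluations of the bounds above. No floating-point experiments are reported.

### 4.1 The number of abscissas at double precision

The comparison in [1] uses the parameters $\sigma=-2.5$ and $\epsilon\approx2.2\times10^{-16}$. For $s=2.5$ and $\epsilon=2.2\times10^{-16}$, we have $\nu\approx6.71$, $j=7$, $p(\delta_+)=21$, and $p(\delta_-)=20$. Theorem 3.4 gives

$$
\frac{7R}\pi-146\le N(\epsilon,\Omega_R)\le\frac{7R}\pi+161\qquad\text{for every }R>0.
$$

The test matrices in that comparison discretize $d\Delta-\boldsymbol c^\top\nabla$ with Dirichlet conditions and constant $\boldsymbol c$. For a function $u$ of unit $L^2$ norm, the quadratic form has real part $-d\|\nabla u\|^2$, and its imaginary part is at most $|\boldsymbol c|\|\nabla u\|$ in modulus. After a shift by $-s$, every Galerkin matrix in an orthonormal basis therefore has numerical range in $\Omega[b]$, where $b(t)=\sqrt{P(t-s)}$ and $P=|\boldsymbol c|^2/d$. For this region, (13) gives

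$$
\lim_{P\to\infty}\frac{N(\epsilon,\Omega[b])}{\sqrt P}=\frac1\pi\sum_{j=0}^6\sqrt{\frac{\log(1/\epsilon)}{2j+1}-s}\approx4.87 .
$$

### 4.2 A comparison with the DE formula

For a mesh size $h>0$, let $M=\pi/h$. The change of variables from [6] used in the experiments of [1] is $x=M\phi(t)$, where

$$
\phi(t)=\frac t{1-e^{-u(t)}},\qquad u(t)=2t+\alpha(1-e^{-t})+\frac{e^t-1}4,\qquad
\alpha=\frac1{4\sqrt{1+M\log(1+M)/(4\pi)}}.
$$

The DE formula with $m=k_+-k_-+1$ abscissas is

$$
Q_{\rm DE}(z)=\sum_{k=k_-}^{k_+}\phi'(kh)\sin(x_k)\frac{2x_k}{x_k^2+z^2},\qquad x_k=M\phi(kh).
$$

Appendix A proves that

$$
t^+<\phi(t)\le t^++\tfrac12,\qquad|\phi'(t)|\le8,\qquad\left|\frac{\phi'(t)}{\phi(t)}\right|\le5+\alpha e^{-t}\qquad(t\in\mathbb R), \tag{14}
$$

$$
\phi(t)\le\exp(t-\alpha e^{-t})\qquad(t\le0). \tag{15}
$$

**Proposition 4.1.** *Let $0<\epsilon<e^{-3s}$. There is $R_0=R_0(s,\epsilon)$ with the following property. If $R\ge R_0$ and $|e^z-Q_{\rm DE}(z)|\le\epsilon$ on $-s+i[-R,R]$ for some $h,k_-,k_+$, then $m\ge(R\log R)/400$.*

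*Proof.* We may assume that $m\le R^2$, and we take $R$ large throughout.

We first show that every interval $Z\subset[0,R]$ with $|Z|\ge R^{3/4}$ contains at least $4|Z|/(3\pi)$ abscissas. Let $m_Z$ be their number and $y_0$ the midpoint of $Z$. Let $Y$ be the concentric open interval of length $0.8|Z|$.

Take $\widetilde Q_{1,s}$ with $\delta=(e^{-3s}-\epsilon)/3$. The even function $Q_{\rm DE}-\widetilde Q_{1,s}$ differs from $E_{1,s}$ by at most $\epsilon+\delta$ on $-s+i[-R,R]$. It is a sum of $O(R^2)$ simple fractions with imaginary poles, and their residues have modulus at most $8$.

Replace each fraction whose pole lies outside $iZ$ by its Taylor polynomial of degree $D$ at $iy_0$. On $\pm s+iY$ we have $|z-iy_0|\le0.45|Z|$, so each replacement changes the value by at most $8\cdot0.9^D/s$. For some $D=O(\log R)$, the total change is at most $\delta$.

The resulting function has degree at most $m_Z+|Z|/\pi+1+D$. By Proposition 3.3 with $j=1$ and $\eta=\epsilon+2\delta$, its degree is at least $2.4|Z|/\pi-O(1)$. Hence $m_Z\ge1.4|Z|/\pi-O(\log R)$, which proves the claim.

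Next, we show that $M>R/4$. Otherwise, by (14), $x_k\in[R/2,R]$ implies $k\pi\in[3R/8,R]$. The interval $[R/2,R]$ would then contain at most $5R/(8\pi)+1$ abscissas, whereas the claim requires $2R/(3\pi)$.

The claim also provides an abscissa in $[0,R^{3/4}]$. Thus $[k_-h,k_+h]$ contains an interval on which $M\phi\ge R^{3/4}$ and $\log\phi$ changes by at least $\log(R^{1/4}/2)$. At points $t\le0$ of this interval, (15) gives $e^{-t}\le MR^{-3/4}$ and $\alpha e^{-t}\le\log M$. At points $t>0$, we have $\alpha e^{-t}\le1/4$. Also, $\alpha\le M^{-1/2}$ for $M\ge2$.

If $M\le R^{3/2}$, then $\alpha e^{-t}\le1$ on this interval, and (14) gives

$$
m\ge\frac{M}{6\pi}\log\frac{R^{1/4}}2\ge\frac R{24\pi}\log\frac{R^{1/4}}2\ge\frac{R\log R}{400}.
$$

If $M>R^{3/2}$, the same argument gives

$$
m\ge\frac{M}{\pi(5+\log M)}\log\frac{R^{1/4}}2\ge R\log R.\qquad∎
$$

The proposition holds for every mesh size and truncation, so tuning these parameters cannot remove the factor $\log R$.

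### 4.3 A comparison with formulas that are not even

A formula (2) with $m$ abscissas has at most $2m$ poles. One might try to save poles by weighting the resolvents $(A\pm ixI)^{-1}$ independently, or by bending the contour to the left as in [7]. The next result limits the possible gain when the weights are of moderate size.

**Proposition 4.2.** *Let $f(z)=\sum_{k=1}^da_k/(z-\zeta_k)$, where $\operatorname{Re}\zeta_k\le0$, $\sum_k|a_k|\le\Gamma$, and $\Gamma\ge R\ge2$. Let $\nu>0$. If $|e^z-f(z)|\le e^{-(2\nu+1)s}$ on $-s+i[-R,R]$, then*

$$
d\ge\frac{2\nu R}\pi-C(\log\Gamma)^3,
$$

*where $C$ depends only on $s$ and $\nu$.*

*Proof.* Set $\beta_k(z)=(z-\zeta_k)/(z+2s-i\operatorname{Im}\zeta_k)$ if $\operatorname{Re}\zeta_k>-2s$, and $\beta_k=1$ otherwise. In the half plane $\operatorname{Re}z\ge-s$, we have $|\beta_k(z)|\le1$ and $|\beta_k(z)/(z-\zeta_k)|\le1/s$. Hence

$$
G(z)=(1-e^{-z}f(z))\prod_k\beta_k(z)
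$$

is holomorphic there and bounded by $1+\Gamma e^s/s$. On the segment, $|G|\le e^{-2\nu s}$.

Let $X=\log(2\Gamma R)>1$. On the line $\operatorname{Re}z=X$, we have $|e^{-z}f(z)|\le1/(2R)$ and

$$
\int_{\mathbb R}\log|\beta_k(X+iy)|\,dy\ge\frac12\int_{\mathbb R}\log\frac{X^2+y^2}{(X+2s)^2+y^2}\,dy=-2\pi s.
$$

Therefore $\int_{-R}^R\log|G(X+iy)|\,dy\ge-2-2\pi sd$.

On the other hand, $\log|G|$ is at most the Poisson integral of its values on $\operatorname{Re}z=-s$. The Poisson mass outside the segment, integrated over $|y|\le R$, is

$$
\Theta=\frac2\pi\int_0^{2R}\arctan\frac{X+s}{y}\,dy\le(X+s)(1+\log 2R).
$$

It follows that

$$
-2-2\pi sd\le-4\nu sR+\bigl(2\nu s+\log(1+\Gamma e^s/s)\bigr)\Theta,
$$

which gives the result. ∎

Suppose that $\Gamma$ grows at most polynomially in $R$ and that $\nu$ is not an integer. Then such formulas can reduce the number of poles of Algorithm 1 asymptotically by a factor of at most $\lceil\nu\rceil/\nu$. For the parameters of Subsection 4.1, this factor is about $1.04$.

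For $\nu>1/2$, the coefficient $2\nu/\pi$ cannot be increased. To see this, take $\mu>\nu$ and rescale the trapezoidal rule for the Bromwich integral [15]:

$$
\frac{1-e^{-4\mu s}}{2\mu}\sum_{l\in\mathbb Z}\frac{e^{i\pi l/\mu}}{i\pi l/\mu-z}=\frac{(1-e^{-4\mu s})e^z}{1-e^{2\mu z}}.
$$

Its error is $e^z(e^{-4\mu s}-e^{2\mu z})/(1-e^{2\mu z})$, which has modulus $e^{-(2\mu+1)s}$ on $\operatorname{Re}z=-s$. The sequence $e^{i\pi l/\mu}$ has bounded partial sums, so summation by parts extends Proposition 3.2 to this series with a different constant. Thus $2\mu R/\pi+O(1)$ poles suffice, with $\Gamma=O(R)$. The rounding of $\nu$ to $\lceil\nu\rceil$ in Theorem 3.4 is therefore caused by the evenness of (1).

## 5 Conclusion

We determined, up to a bounded remainder, how many abscissas the representation (1) requires on a half-strip for fixed $s$ and fixed noninteger $\nu$. We also extended the count to symmetric convex regions that open to the left. The $q$-Hermite formula attains the half-strip count, whereas for $\nu>1$ the DE formula of Subsection 4.2 loses a factor of order at least $\log R$.

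At a threshold $\epsilon=e^{-(2j+1)s}$ with $j\ge1$, our results only place $N(\epsilon,\Omega_R)$ between $jR/\pi-O(1)$ and $(j+1)R/\pi+O(1)$. This case and a rounding error analysis of Algorithm 1 remain open.

## Appendix A. Estimates for the change of variables

We prove (14) and (15), using only $0<\alpha\le1/4$. At $t=0$, we have $\phi(0)=1/(9/4+\alpha)$, and the derivative bounds follow by continuity.

For $t>0$, we have $u\ge2t$, so $0<\phi-t=t/(e^u-1)\le1/2$. For $t<0$, we have $-u\ge2|t|+\alpha(e^{-t}-1)$ and $e^{2|t|}-1\ge2|t|e^{|t|}$. Hence

$$
0<\phi(t)=\frac{|t|}{e^{-u}-1}\le\frac12\exp\bigl(t-\alpha(e^{-t}-1)\bigr)\le\frac{e^t}2.
$$

This proves the first bound in (14). It also proves (15), because $e^\alpha<2$.

Next, write $\phi=(t/u)\cdot u/(1-e^{-u})$. Since $u(t)/t=\int_0^1u'(\theta t)\,d\theta$ and $|u''|\le u'$, the logarithmic derivative of the first factor has modulus at most $1$. That of the second factor is

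$$
u'\left(\frac1u-\frac1{e^u-1}\right).
$$

The expression in parentheses lies in $(0,1)$, and it is smaller than $1/u$ when $u>0$. For $t\le0$, we have $u'\le9/4+\alpha e^{-t}$. For $t>0$, we have $u'\le5/2+u$, so the product is at most $7/2$. This proves the third bound in (14).

The bounds already proved give $|\phi'|\le3$ for $t\le0$ and $|\phi'|\le8$ for $0<t\le1$. For $t\ge1$, we have $u\ge2t\ge2$, and

$$
|\phi'-1|\le\frac1{e^u-1}+\frac{tu'}{4\sinh^2(u/2)}\le\frac12+\frac{u+5/2}{2u}<2.
$$

This proves the second bound in (14).
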